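# PAC Learning in Turn-Based Stochastic Games with Reachability Objectives: A Short Proof via Vetoes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Asadi, Chatterjee, and Kebis proved that two players who see only their own states, and who run separate learning algorithms, can learn $\varepsilon$-optimal strategies in a turn-based stochastic reachability game of horizon $L$. With confidence $1-p$, this takes $O(|\mathcal S|^3L^7|\mathcal A|\log(|\mathcal S|^2L^2/p)/\varepsilon^3)$ simulator calls. We give a simpler proof, with the same model and the same bound. The earlier proof maintains a shrinking set of unexplored state-steps and uses two thresholds to show that an explored state-step stays well sampled. We remove this mechanism. The players run one more stage than there are state-steps, and each state-step vetoes the last stage in which it lacked samples. Some stage escapes every veto, and with high probability every such stage is $\varepsilon$-optimal. The result for games of bounded expected conditional distance follows as well.

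## 1 Introduction

**Turn-Based Stochastic Games.** In a turn-based stochastic game (TBSG) [7], every state belongs to one of two players, Max and Min. The owner of the current state picks an action, which determines the distribution of the next state. Under a reachability objective, Max tries to visit a target set and Min tries to prevent this.

**PAC Learning.** When the transition probabilities are unknown, the players must learn from a simulator. A probably approximately correct (PAC) guarantee bounds the number of simulator calls needed to obtain $\varepsilon$-optimal strategies with probability $1-p$. Learning is *private* if each state is shown only to its owner, and *decentralized* if the players run separate algorithms that do not communicate. Asadi, Chatterjee, and Kebis [2, Theorem 15] obtained a polynomial bound under both restrictions for finite horizons. They extended it to unbounded reachability when the *expected conditional distance* (ECD) is bounded.

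**Motivation.** The algorithms of [2] work in stages. In each stage, a bandit routine at every state-step (a state paired with a time) needs $m$ fresh samples. The difficulty is that a state-step may collect $m$ samples in one stage and miss them in the next. For this reason, [2] declares a state-step explored only after $3m$ visits in one stage. The proof then bounds every visit counter from both sides, deduces that explored state-steps keep receiving $m$ visits, and analyses a stopping rule based on the unexplored set. This leads to the following question.

> Can the theorem be proved without showing that a well-sampled state-step remains well sampled?

**Our Contributions.** We show that it can. We prove the guarantee of [2] for a trimmed pair of algorithms, with the same simulator, the same sample complexity, and pure Markovian output strategies. The only external results we use are the Chernoff bound and the best-arm identification theorem that [2] also uses.

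Two appendices, on which the main proof does not depend, treat variants. Appendix A gives a short proof for the original algorithms of [2]. Appendix B saves a factor $|\mathcal S|L$ in the sample complexity.

**Technical Novelty.** Call a state-step *starved* in a stage if its routine does not finish. The new ingredient is to choose the output in hindsight: every state-step vetoes the last stage in which it is starved. If stage $t$ is not vetoed, then each state-step starved in stage $t$ is starved again later, while the strategies of stage $t$ are being replayed. So those strategies rarely visit it. The starved sets need not be nested, and one threshold and one lower-tail estimate suffice.

**Related Works.**

- *Games.* The closest work is [2]. From it we take the model, the ECD reduction, and the sampling loop, which combines replay of earlier strategies, backward induction, local bandit routines, and rewards for exploration. That loop builds on Daskalakis, Golowich, and Zhang [9]. Replay for a fixed number of rounds appears in [8, 15], with public states. Centralized PAC learning is studied in [3] for TBSGs and in [11] for concurrent games.
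- *MDPs.* Learning a strategy backwards in time from sampled plays is the method of [4]. Rewarding visits to poorly sampled states goes back to [5, 13], and [1] combines this with replay. Lemma 8 below is an instance of the explore-or-exploit argument of [5, 13], proved by telescoping as in [12]. ECD was introduced for MDPs in [14].

## 2 Preliminaries

This section fixes the game model and the learning model, both as in [2].

### 2.1 Turn-Based Stochastic Games

A TBSG $(\mathcal S,\mathcal A,\delta,\mu)$ has a finite state set $\mathcal S=\mathcal S_{\rm Max}\uplus\mathcal S_{\rm Min}$, a finite action set $\mathcal A$, transition distributions $\delta(s,a)$, and an initial distribution $\mu$. A play begins at $s_0\sim\mu$. At step $\ell$, the owner of $s_\ell$ picks $a_\ell$, and $s_{\ell+1}\sim\delta(s_\ell,a_\ell)$.

**Strategies.** A strategy maps histories to distributions over actions. It is *Markovian* if it uses only the current state and step, and *pure* if it does not randomize. A profile $\pi=(\pi_{\rm Max},\pi_{\rm Min})$ induces a probability measure $\mathbb P^\pi$ on plays.

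**Objectives and Values.** Fix a target set $\mathcal T\subseteq\mathcal S$. Let $\mathsf{Reach}_L$ be the event that $s_\ell\in\mathcal T$ for some $\ell\le L$, where $L=\infty$ gives ordinary reachability. The value is $\sup_{\pi_{\rm Max}}\inf_{\pi_{\rm Min}}\mathbb P^\pi(\mathsf{Reach}_L)$. A strategy is *$\varepsilon$-optimal* if it secures the value up to $\varepsilon$ against every opposing strategy. We measure a profile by

$$\mathrm{gap}_L(\pi):=\sup_{\sigma}\mathbb P^{\sigma,\pi_{\rm Min}}(\mathsf{Reach}_L)-\inf_{\sigma}\mathbb P^{\pi_{\rm Max},\sigma}(\mathsf{Reach}_L).$$

The value lies between these two terms. Hence $\mathrm{gap}_L(\pi)\le\varepsilon$ implies that both strategies of $\pi$ are $\varepsilon$-optimal.

### 2.2 Reinforcement Learning for TBSGs

**Simulator.** The players know neither $\delta$ nor $\mu$. A simulator generates successive plays, each starting from $\mu$. On arrival in $\mathcal T$, it tells both players and ends the play. At any other state, it announces whose turn it is and shows the state only to that player. This player either submits an action, which the opponent does not see, or ends the play by a reset.

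Before each play, each player may propose a strategy. If both do so, the simulator stops and outputs the proposed profile.

**Sample Complexity.** Each player runs its own learning algorithm, and the two algorithms exchange no messages. The sample complexity is the total number of actions, resets, and proposals.

## 3 Expected Conditional Distance

For completeness, we include the reduction from unbounded to bounded horizons [2, Theorem 14].

**Definition 1 (ECD [2]).** Let $\mathrm{ETR}(\pi)$ be the expected time of the first visit to $\mathcal T$ under $\pi$, conditioned on $\mathsf{Reach}_\infty$. We take it to be $0$ if this event is null. Then

$$\mathrm{ECD}:=\sup_{\pi_{\rm Min}}\ \inf_{\sigma}\ \mathrm{ETR}(\sigma,\pi_{\rm Min}),$$

where $\sigma$ ranges over the best responses to $\pi_{\rm Min}$ for $\mathsf{Reach}_\infty$.

**Proposition 2.** *Every profile $\pi$ and integer $H\ge1$ satisfy $\mathrm{gap}_\infty(\pi)\le\mathrm{gap}_H(\pi)+\mathrm{ECD}/H$.*

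*Proof.* For a best response $\sigma$ to $\pi_{\rm Min}$, Markov's inequality gives
$$\mathbb P^{\sigma,\pi_{\rm Min}}(\mathsf{Reach}_\infty)\le\mathbb P^{\sigma,\pi_{\rm Min}}(\mathsf{Reach}_H)+\mathrm{ETR}(\sigma,\pi_{\rm Min})/H.$$
So passing from $H$ to $\infty$ raises the supremum in the gap by at most $\mathrm{ECD}/H$. The infimum does not decrease, since $\mathsf{Reach}_H\subseteq\mathsf{Reach}_\infty$. ∎

## 4 PAC-RL for Finite-horizon Reachability

We assume $|\mathcal S|\ge2$ and $L\ge1$, since otherwise every profile is optimal.

**Theorem 3.** *Let $\varepsilon,p\in(0,1)$, and let each player run Algorithm 1 with horizon $L$. In every TBSG, the simulator stops after*
$$O\!\left(\frac{|\mathcal S|^3L^7|\mathcal A|\log(|\mathcal S|^2L^2/p)}{\varepsilon^3}\right)$$
*calls and outputs a pure Markovian profile $\pi$. With probability at least $1-p$, we have $\mathrm{gap}_L(\pi)\le\varepsilon$, so both strategies are $\varepsilon$-optimal for $\mathsf{Reach}_L$.*

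**Corollary 4.** *If $\mathrm{ECD}\le L$, then the players can learn $\varepsilon$-optimal strategies for $\mathsf{Reach}_\infty$, with probability at least $1-p$, using*
$$O\!\left(\frac{|\mathcal S|^3L^7|\mathcal A|\log\big(|\mathcal S|^2L^2/(p\varepsilon^2)\big)}{\varepsilon^{10}}\right)$$
*calls.*

*Proof.* Apply Theorem 3 with horizon $\lceil 2L/\varepsilon\rceil$ and error $\varepsilon/2$, and then Proposition 2. ∎

We first state the bandit result we need, then give the algorithm, and finally prove Theorem 3.

### 4.1 Best-Arm Identification

In a Bernoulli bandit with arm set $\mathcal A$, each pull of an arm $a$ returns a fresh random bit whose unknown mean depends only on $a$.

**Lemma 5 (Median Elimination [10, Theorem 10]).** *There is an absolute constant $c\ge1$ with the following property. For all $\beta,\gamma\in(0,1/4]$, there is a routine that makes at most $\lceil c|\mathcal A|\beta^{-2}\ln(1/\gamma)\rceil$ pulls and, with probability at least $1-\gamma$, returns an arm whose mean is within $\beta$ of the largest mean.*

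By adding idle pulls, we assume that the routine makes exactly this many pulls.

### 4.2 Algorithm

**Definition 6 (Expanded Game).** The *state-steps* are the elements of $\mathcal X:=\mathcal S\times\{0,\dots,L-1\}$. Player $i$ owns $\mathcal X_i:=\mathcal S_i\times\{0,\dots,L-1\}$. A *position* is a state-step or one of two sinks, $w_{\rm Max}$ and $w_{\rm Min}$. Arrival in state $s$ at step $\ell$ is recorded as

- $w_{\rm Max}$, if $s\in\mathcal T$;
- $w_{\rm Min}$, if $s\notin\mathcal T$ and $\ell=L$;
- $(s,\ell)$, otherwise.

The play ends at the first sink, and player $i$ *wins* if this sink is $w_i$.

Thus Max wins exactly on $\mathsf{Reach}_L$. To sample such a play, the players count steps, and the active player resets at step $L$ if the play is still running. This takes at most $L+1$ calls. Each player observes its own state-steps and the winner.

**Constants.** Fix a default action $a^\circ$, and let

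$$N:=|\mathcal X|=|\mathcal S|L,\qquad \beta:=\frac{\varepsilon}{4L},\qquad \eta:=\frac{\varepsilon}{2N},\qquad \gamma:=\frac{p}{8N^2},$$

$$m:=\lceil c|\mathcal A|\beta^{-2}\ln(1/\gamma)\rceil,\qquad K:=\lceil 2m/\eta\rceil.$$

Note that $m\ge16\ln(1/\gamma)$.

**Algorithm Overview.** Stage $t$ builds a profile $\pi^t$ and a set $U^t=U^t_{\rm Max}\cup U^t_{\rm Min}$ of starved state-steps, from the last step to the first. To learn step $\ell$, the players reach it by replaying all earlier profiles, try an action there, and finish with the part of $\pi^t$ already built. A player is rewarded for winning or for visiting one of its own starved state-steps. Each set $U_i^t$ starts empty.

---

**Algorithm 1** (for player $i$)

*Learning.* For each stage $t=0,\dots,N$, and within it for $\ell=L-1,\dots,0$, run the following *batch* $(t,\ell)$.

1. Start a fresh copy of the routine of Lemma 5 at each $(s,\ell)\in\mathcal X_i$.
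2. For each $r=0,\dots,t-1$, sample $K$ plays as follows.
   - Follow $\pi_i^r$ before step $\ell$, and $\pi_i^t$ after step $\ell$.
   - If it is your turn at step $\ell$, play the arm requested by the copy at the current state-step. Give that copy reward $1$ if the rest of the play visits $U_i^t\cup\{w_i\}$, and reward $0$ otherwise. If the copy has already finished, just play $a^\circ$.
3. For each $x=(s,\ell)\in\mathcal X_i$: if its copy has finished, let $\pi_i^t(x)$ be the returned arm. Otherwise set $\pi_i^t(x):=a^\circ$ and add $x$ to $U_i^t$.

*Selection.* Each $x\in\mathcal X_i$ *vetoes* the stage $\tau(x):=\max\{t:x\in U_i^t\}$. For $t=0,\dots,N$: propose $\pi_i^t$ unless some $x\in\mathcal X_i$ vetoes $t$, and then let one play pass using $a^\circ$.

---

Stage $0$ samples nothing, so $U^0=\mathcal X$ and $\tau(x)$ is well defined. Beyond the horizon, all strategies play $a^\circ$. The schedule of plays is fixed in advance, so the players stay synchronized without messages or shared randomness.

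**Comparison with existing work.** The sampling in step 2 is that of [2]. The second threshold, the inheritance of $U^t$ from $U^{t-1}$, and the stopping test have been removed. The selection phase takes their place.

### 4.3 Proof of Theorem 3

**Overview of the proof.** Lemma 8 bounds the gap of a locally near-optimal profile in terms of its visits to starved state-steps. Lemma 9 records what each batch achieves with high probability. The vetoes then connect the two.

**Definition 7.** Let $\pi$ be a Markovian profile, let $U\subseteq\mathcal X$, and put $U_i:=U\cap\mathcal X_i$. For a position $x$, let $V_i(x)$ be the probability that a play started at $x$ and following $\pi$ visits $U_i\cup\{w_i\}$, counting $x$ itself. For a state-step $x$, let $Q_i(x,a)$ be the expectation of $V_i$ at the next position when $a$ is played at $x$. The pair $(\pi,U)$ is *greedy* if
$$Q_i(x,a)\le V_i(x)+\beta\qquad\text{for both players } i,\text{ all }x\in\mathcal X_i\setminus U,\text{ and all }a\in\mathcal A.$$

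**Lemma 8.** *If $(\pi,U)$ is greedy, then*
$$\mathrm{gap}_L(\pi)\ \le\ 2L\beta+\sum_i\mathbb P^\pi(\text{visit }U_i)\ \le\ \frac\varepsilon2+\sum_{x\in U}\mathbb P^\pi(\text{visit }x).$$

*Proof.* Let player $i$ switch to an arbitrary strategy while the opponent follows $\pi$. Write $\mathbb P'$ and $\mathbb E'$ for the resulting probability and expectation. Let $x_0,x_1,\dots$ be the positions of the play, and let $J\le L$ be the first index such that $x_J$ is a sink or lies in $U_i$.

At each step $j<J$, given the history, the expectation of $V_i(x_{j+1})$ is at most $V_i(x_j)+\beta$. If $i$ owns $x_j$, this is greediness. Otherwise the opponent follows $\pi$, and the expectation equals $V_i(x_j)$. Moreover, $V_i(x_J)=1$ whenever $i$ wins. Since the law of $x_0$ does not depend on the strategies,
$$\mathbb P'(i\text{ wins})\le\mathbb E'V_i(x_J)\le\mathbb E'V_i(x_0)+L\beta\le\mathbb P^\pi(i\text{ wins})+\mathbb P^\pi(\text{visit }U_i)+L\beta.$$

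Take the supremum over the strategies of $i$, and add the inequalities for the two players. The left sides sum to $1+\mathrm{gap}_L(\pi)$, and the terms $\mathbb P^\pi(i\text{ wins})$ sum to $1$. This proves the first inequality. The second is a union bound. ∎

From now on, write $d^t(x):=\mathbb P^{\pi^t}(\text{visit }x)$.

**Lemma 9.** *With probability at least $1-p$, every stage $t$ satisfies the following.*

*(a) The pair $(\pi^t,U^t)$ is greedy.*

*(b) Every $x\in U^t$ has $\sum_{r<t}d^r(x)<\eta$.*

*Proof.* Fix $t$ and $x=(s,\ell)\in\mathcal X_i$, and condition on everything before batch $(t,\ell)$. This fixes $\pi^0,\dots,\pi^{t-1}$. It also fixes $\pi^t$ and $U^t$ at all steps after $\ell$, and hence the numbers $Q_i(x,a)$ of the pair $(\pi^t,U^t)$. We show that each claim fails at $x$ with probability at most $\gamma$.

(a) When the copy at $x$ pulls $a$, the rest of the play follows $\pi^t$. So, given the entire past, its reward is a bit of mean $Q_i(x,a)$. If the batch ends before the copy finishes, imagine answering its remaining pulls with fresh bits of the same means. The completed run is an ordinary bandit run, so by Lemma 5 it returns an arm within $\beta$ of the best, except with probability $\gamma$. If $x\notin U^t$, this arm is $\pi_i^t(x)$, and its mean is $Q_i(x,\pi_i^t(x))=V_i(x)$.

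(b) Before step $\ell$, the plays of the batch follow fixed profiles. Hence the number of visits to $x$ is a sum of independent bits, with mean $K\sum_{r<t}d^r(x)$. If $\sum_{r<t}d^r(x)\ge\eta$, this mean is at least $2m$. By the Chernoff bound [6], $x$ then receives fewer than $m$ visits, and so enters $U^t$, with probability at most $e^{-m/4}\le\gamma$.

There are $N(N+1)$ pairs $(t,x)$, and $2N(N+1)\gamma\le p$. ∎

*Proof of Theorem 3.*

*Termination.* There are $N+1$ stages and only $N$ vetoes. So some stage is vetoed by neither player, and the simulator outputs $\pi^t$ for the first such stage $t$.

*Correctness.* Assume the event of Lemma 9, and let $x\in U^t$. Since $x$ does not veto $t$, we have $\tau(x)>t$. Part (b) for stage $\tau(x)$ gives $d^t(x)<\eta$. By part (a) and Lemma 8,
$$\mathrm{gap}_L(\pi^t)\le\varepsilon/2+N\eta=\varepsilon.$$

*Sample Complexity.* There are $(N+1)L$ batches, each of at most $NK$ plays, and each play takes at most $L+1$ calls. Selection adds $O(NL)$ calls. Since $K=O\big(NL^2|\mathcal A|\log(N^2/p)/\varepsilon^3\big)$, the total is
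$$O(N^2L^2K)=O\big(N^3L^4|\mathcal A|\log(N^2/p)/\varepsilon^3\big).$$
Substituting $N=|\mathcal S|L$ gives the stated bound. ∎

**Concluding Remarks.** Choosing the output in hindsight removes the need to control how the starved sets evolve. The veto argument uses only two facts: there are finitely many state-steps, and each stage replays all earlier ones. It may therefore also shorten other analyses of tabular learning by replay.

## References

1. A. Agarwal, M. Henaff, S. Kakade, W. Sun. PC-PG: Policy cover directed exploration for provable policy gradient learning. NeurIPS 2020.
2. A. Asadi, K. Chatterjee, P. Kebis. PAC learning in turn-based stochastic games with reachability objectives: A decentralized private approach via expected conditional distance. CONCUR 2026. arXiv:2607.14877.
3. P. Ashok, J. Křetínský, M. Weininger. PAC statistical model checking for Markov decision processes and stochastic games. CAV 2019.
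4. J. A. Bagnell, S. Kakade, A. Y. Ng, J. Schneider. Policy search by dynamic programming. NIPS 2003.
5. R. I. Brafman, M. Tennenholtz. R-max: A general polynomial time algorithm for near-optimal reinforcement learning. JMLR 3, 2002.
6. M. Mitzenmacher, E. Upfal. *Probability and Computing*, Chapter 4. Cambridge University Press, 2005.
7. A. Condon. The complexity of stochastic games. Information and Computation 96(2), 1992.
8. Q. Cui, K. Zhang, S. S. Du. Breaking the curse of multiagents in a large state space: RL in Markov games with independent linear function approximation. COLT 2023.
9. C. Daskalakis, N. Golowich, K. Zhang. The complexity of Markov equilibrium in stochastic games. COLT 2023. arXiv:2204.03991.
10. E. Even-Dar, S. Mannor, Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. JMLR 7:1079–1105, 2006.
11. A. Y. He, D. Parker. Robust PAC learning of concurrent stochastic games. arXiv:2609.04189, 2026.
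12. S. Kakade, J. Langford. Approximately optimal approximate reinforcement learning. ICML 2002.
13. M. Kearns, S. Singh. Near-optimal reinforcement learning in polynomial time. Machine Learning 49, 2002.
14. J. Svoboda, S. Bansal, K. Chatterjee. Reinforcement learning from reachability specifications: PAC guarantees with expected conditional distance. ICML 2024.
15. Y. Wang, Q. Liu, Y. Bai, C. Jin. Breaking the curse of multiagency: Provably efficient decentralized multi-agent RL with function approximation. COLT 2023.
16. T. Xie, D. J. Foster, Y. Bai, N. Jiang, S. Kakade. The role of coverage in online reinforcement learning. ICLR 2023.

## Appendix A: The Original Algorithms

Both appendices use the two tails of the Chernoff bound [6]. Let $Z$ be a sum of independent bits, and let $0<\theta\le1$.

- If $\mathbb EZ\ge\lambda$, then $\mathbb P(Z\le(1-\theta)\lambda)\le e^{-\theta^2\lambda/2}$.
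- If $\mathbb EZ\le\lambda$, then $\mathbb P(Z\ge(1+\theta)\lambda)\le e^{-\theta^2\lambda/3}$.

Consider the algorithms LeTuReGa of [2], with the backward loop read as covering all steps $L-1,\dots,0$. Run them with inputs $\varepsilon/2$ and $p/8$, which changes the sample complexity only by a constant factor. Up to rounding, they then use our $\beta$, $\gamma$, and $m$, together with $K=\lceil16Nm/\varepsilon\rceil$.

Let $n_t(x)$ be the number of visits to $x=(s,\ell)$ in batch $(t,\ell)$. The algorithms differ from Algorithm 1 in three ways.

- The default action is uniformly random.
- The set $U^t$ consists of those $x$ with $n_r(x)<3m$ for all $r\le t$.
- There is no selection phase. After stage $t+1$, player $i$ proposes $\pi_i^t$ if $U_i^{t+1}=U_i^t$.

**Proposition 10.** *These algorithms stop within the bound of Theorem 3. With probability at least $1-p$, their output has gap at most $\varepsilon$.*

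*Proof.* The sets $U^t$ decrease, so the simulator stops by stage $N+1$. Calls are counted as before. For the analysis, let all stages $1,\dots,N+1$ run.

Given everything before its batch, $n_t(x)$ has mean $\lambda_t(x):=K\sum_{r<t}d^r(x)$, which is nondecreasing in $t$. By the Chernoff bound, each of the following implications fails with probability at most $e^{-m/8}\le\gamma$:

1. If $\lambda_t(x)\le2m$, then $n_t(x)<3m$.
2. If $\lambda_t(x)\ge2m$, then $n_t(x)\ge m$.
3. If $\lambda_t(x)\ge4m$, then $n_t(x)\ge3m$.

As in Lemma 9(a), each copy finishes with an arm more than $\beta$ below the best with probability at most $\gamma$. These failures have total probability at most $4N(N+1)\gamma\le p$. Assume that none occurs, and let $\pi^t$ be the output.

If $x\notin U^t$, then $n_r(x)\ge3m$ for some $r\le t$. By (1), $\lambda_t(x)\ge\lambda_r(x)>2m$, and by (2), the copy at $x$ finishes in stage $t$. Hence $(\pi^t,U^t)$ is greedy.

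If $x\in U^t=U^{t+1}$, then (3) gives $Kd^t(x)\le\lambda_{t+1}(x)<4m$, so $d^t(x)<\varepsilon/(4N)$. Lemma 8 now gives $\mathrm{gap}_L(\pi^t)\le\varepsilon$. ∎

This argument avoids the estimate $|n_t(x)-\lambda_t(x)|\le m$ used in [2], which does not always hold with high probability. If $d^0(x)=1/2$, then $n_1(x)$ has standard deviation $\sqrt K/2$, and this exceeds $m$ when $|\mathcal S|$ is large.

## Appendix B: A Smaller Sample Complexity

Modify Algorithm 1 as follows. Set $\eta:=\varepsilon/16$ and $K:=\lceil2m/\eta\rceil$, and run the stages $0,\dots,2N-1$. Replace selection by a test. For each $t$ in turn, sample $K$ fresh plays of $\pi^t$. Player $i$ then proposes $\pi_i^t$ if fewer than $2K\eta$ of them visit $U_i^t$.

The vetoes now appear only in the analysis. The summation below resembles the burn-in argument of [16].

**Proposition 11.** *With probability at least $1-p$, the modified algorithms output a profile of gap at most $\varepsilon$ within*
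$$O\!\left(\frac{|\mathcal S|^2L^6|\mathcal A|\log(|\mathcal S|^2L^2/p)}{\varepsilon^3}\right)$$
*calls.*

*Proof.* Let $h_i^t:=\mathbb P^{\pi^t}(\text{visit }U_i^t)$. By the Chernoff bound, except with probability $e^{-K\eta/3}\le\gamma$, player $i$ proposes $\pi_i^t$ if $h_i^t\le\eta$ and does not propose it if $h_i^t\ge4\eta$. There are $4N$ such tests, and the proof of Lemma 9 now involves $4N^2$ bad events. The total failure probability is at most $8N^2\gamma=p$. Assume that nothing fails.

Let $G$ be the set of unvetoed stages, so $|G|\ge N$. By Lemma 9(b),
$$\sum_{t\in G}\big(h^t_{\rm Max}+h^t_{\rm Min}\big)\le\sum_{t\in G}\sum_{x\in U^t}d^t(x)\le\sum_{x\in\mathcal X}\ \sum_{t<\tau(x)}d^t(x)<N\eta.$$
Hence some stage passes both tests, and the simulator stops. By Lemmas 8 and 9(a), any stage that passes both tests has gap at most $2L\beta+8\eta=\varepsilon$.

The number of calls is again $O(N^2L^2K)$, where now $K=O\big(L^2|\mathcal A|\log(N^2/p)/\varepsilon^3\big)$. ∎
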